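# Nice Cones and the Gap Between the Two Farkas-Minkowski Qualifications for Differentiable Conic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a locally Farkas-Minkowski system $g(x)\in -S$ must be Farkas-Minkowski. Here $g$ is a differentiable $S$-convex map on a Banach space and $S$ is a pointed closed convex cone of finite dimension. The implication always holds when $S$ is amenable. When $S$ is facially exposed, it holds for all analytic $g$ if and only if $S$ is nice (facially dual complete). In fact, every facially exposed cone that is not nice carries an analytic locally Farkas-Minkowski system in two variables with an infinite duality gap. Analyticity cannot be replaced by infinite differentiability: we construct a nice cone in $\mathbb R^4$ carrying a $C^\infty$ locally Farkas-Minkowski system in two variables with an infinite duality gap.

## 1 Introduction

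Our subject is the conic system

$$\sigma:=\{g(x)\in -S\},\tag{1.1}$$

where $X$ is a real Banach space and $S$ is a pointed closed convex cone in a Euclidean space $Z$, with dual cone $S^+$. The map $g:X\to Z$ is $S$-convex, that is, $\lambda g$ is convex for all $\lambda\in S^+$. Every system considered below is required, unless we say otherwise, to satisfy

$$(H):\quad\begin{cases}\text{the solution set } A \text{ of }\sigma\text{ is nonempty, and}\\ g\text{ is continuous and Gâteaux differentiable.}\end{cases}$$

A convex objective $f$ gives rise to the dual pair

$$(P)\quad\inf_{x\in A}f(x),\qquad\qquad (D)\quad\sup_{\lambda\in S^+}\ \inf_{x\in X}\{f(x)+\lambda g(x)\}.$$

Goberna, Jeyakumar and López [6] proved, for much more general systems, that $\sigma$ is Farkas-Minkowski (FM) exactly when strong duality holds for all continuous linear objectives. They also proved that $\sigma$ is locally Farkas-Minkowski (LFM) exactly when it holds for those that attain their infimum on $A$. Extensions appear in [3, 5]. By [6, Example 3.1], LFM does not imply FM in general. That example has infinitely many scalar constraints, so it leaves open whether the implication holds for (1.1).

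Several earlier results bear on this question. Ernst and Théra [4] studied the analogous implication for intersections of two convex sets. Li [7] showed that, for finitely many differentiable convex inequalities in $\mathbb R^n$, Abadie's qualification is equivalent to metric regularity. The closest work is that of Pataki [11, 13], who characterized closedness and uniform strong duality for finite-dimensional *linear* systems over nice cones. He also proved that nice cones are facially exposed [12], and Roshchina [14] disproved the converse in $\mathbb R^4$. Amenable cones were introduced by Lourenço [8]. They form a proper subclass of the nice cones [9] and include all hyperbolicity cones [10], hence the polyhedral, second-order and semidefinite cones.

The first aim of this paper is to identify the facially exposed cones over which LFM implies FM for analytic systems. They are exactly the nice cones. The same answer holds for Lipschitz systems in finitely many variables and, if the cone is also semialgebraic, for linear systems. The main point is necessity, which we prove by constructing a counterexample over each facially exposed cone that is not nice. Sufficiency for finite-dimensional linear systems is in substance due to [11, 13].

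The second aim is to see what remains true under (H) alone. Amenability of $S$ suffices. Niceness does not, even for $C^\infty$ maps of two variables.

Section 2 fixes the terminology and Section 3 contains the positive results. Section 4 gives the characterizations of nice cones, and Section 5 the $C^\infty$ example.

## 2 Preliminaries

We write $G:=-g$, so that $A=G^{-1}(S)$ and $\lambda G$ is concave for $\lambda\in S^+$. We call $g$ *analytic* if its restriction to each line is real analytic. The analytic maps that we construct are real analytic in the usual sense. *Lipschitz* always means globally Lipschitz.

A linear functional on a subspace of $Z$ is *extendable* if it is the restriction of an element of $S^+$. The cone $S$ is

- *facially exposed* if each face has the form $S\cap\ker\lambda$ with $\lambda\in S^+$;
- *nice* if, for each face $F$, every linear functional on $\operatorname{span}F$ that is nonnegative on $F$ is extendable (equivalently, $S^++F^\perp$ is closed);
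- *amenable* if, for each face $F$, there is $\kappa>0$ such that $\operatorname{dist}(z,F)\le\kappa\operatorname{dist}(z,S)$ for all $z\in\operatorname{span}F$.

Suppose that $S$ is amenable and $\mu\in(\operatorname{span}F)^*$ is nonnegative on $F$. Then $-\mu\le\kappa\|\mu\|\operatorname{dist}(\cdot,S)$ on $\operatorname{span}F$. By the Hahn-Banach theorem,

$$\mu\text{ has an extension }\lambda\in S^+\text{ with }\|\lambda\|\le\kappa\|\mu\|.\tag{2.1}$$

Let $\mathcal P$ be the cone of continuous affine functions on $X$ that are nonnegative on $A$, and let

$$\mathcal K:=\{p\in\mathcal P\mid p\ge\lambda G\text{ on }X\text{ for some }\lambda\in S^+\}.$$

This is a convex cone containing the nonnegative constants. Applying [6, Corollaries 4.1 and 5.1] to $\{\lambda g(x)\le0,\ \lambda\in S^+\}$ gives the following equivalences, which may be taken as definitions here:

$$\sigma\text{ is FM}\iff\mathcal K=\mathcal P,$$

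$$\sigma\text{ is LFM}\iff\text{every }p\in\mathcal P\text{ that vanishes at some point of }A\text{ lies in }\mathcal K.$$

We use three classical results (see [15]).

*Sandwich theorem.* Let $\varphi$ be continuous and concave on $X$, and let $p$ be continuous and affine with $p\ge\varphi$ on a nonempty convex set $C$. Then some continuous affine $q$ satisfies $q\ge\varphi$ on $X$ and $q\le p$ on $C$.

*Slater's theorem.* If $G$ takes a value in $\operatorname{int}S$, then $\mathcal K=\mathcal P$.

*Brøndsted-Rockafellar theorem.* Let $v\in X^*$, $a\in A$ and $\varepsilon,\delta>0$, with $v(a)\le\inf_Av+\varepsilon$. Then some $v'\in X^*$ with $\|v'-v\|\le\delta$ attains its infimum on $A$ at a point $x$ with $\|x-a\|\le\varepsilon/\delta$.

**Lemma 2.1** *Let $p\in\mathcal P$ satisfy $\inf_Ap=0$. There are $p_k\in\mathcal P$ and $x_k\in A$ such that $p_k(x_k)=0$ and $p_k\to p$ uniformly on bounded sets.*

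**Proof.** Write $p=v-m$ with $m=\inf_Av$. In the notation of the last theorem,

$$m-\varepsilon-\delta\|a\|\le v'(x)\le v'(a)\le m+\varepsilon+\delta\|a\|.$$

Choose $\varepsilon$ small, then $a$, and then $\delta$ small. The function $v'-v'(x)$ is the required approximation. $\square$

## 3 Differentiable S-convex systems

The next proof begins with the reduction to a minimal face, due to Borwein and Wolkowicz [2]. Differentiability then shows that only the restriction of a multiplier to that face matters.

**Theorem 3.1** *Suppose that $\sigma$ satisfies (H) and is LFM. Then $\sigma$ is FM in each of the following cases:*

*(a) $S$ is amenable.*

*(b) $S$ is nice and $g$ is analytic.*

*(c) $S$ is nice, $\dim X<\infty$ and $g$ is Lipschitz.*

**Proof.** Choose $x_0\in A$ so that the smallest face $F$ of $S$ containing $e:=G(x_0)$ has maximal dimension. Then $e\in\operatorname{ri}F$. For $x\in A$ we have

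$$G\big(\tfrac12(x+x_0)\big)\in\tfrac12(G(x)+e)+S.$$

The smallest face containing this point therefore contains $F$ and $G(x)$, and by maximality it equals $F$. Hence $G(A)\subset F$. Translate so that $x_0=0$, and put $E:=\operatorname{span}F$ and $Y:=\operatorname{cl}\operatorname{span}A$.

We first observe that

$$p\in\mathcal P,\quad\lambda\in S^+,\quad p\ge\lambda G\text{ on }Y\quad\Longrightarrow\quad p\in\mathcal K.\tag{3.1}$$

Indeed, the sandwich theorem gives $q\in\mathcal K$ with $q\le p$ on $Y$. Thus $p-q$ equals a constant $c\ge0$ on $Y$. The function $p-q-c$ vanishes on $A$, so it lies in $\mathcal K$ by LFM. Hence $p\in\mathcal K$.

It suffices to show that each $p\in\mathcal P$ with $\inf_Ap=0$ lies in $\mathcal K$. Take $p_k,x_k$ from Lemma 2.1. By LFM there are $\lambda_k\in S^+$ with $p_k\ge\lambda_kG$, and equality holds at $x_k$. By differentiability,

$$p_k=\lambda_kL_k,\qquad\text{where }L_k(x):=G(x_k)+G'(x_k)(x-x_k).$$

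Concavity gives $L_k(x)-G(x)\in S$ for all $x$. The derivatives of $G$ at $x_k$ in the directions of $A-x_k$ lie in $E$, so $L_k(Y)\subset E$. Writing $\mu_k:=\lambda_k|_E$, we obtain

$$p_k=\mu_kL_k\ge\lambda G\ \text{ on }Y,\quad\text{for every extension }\lambda\in S^+\text{ of }\mu_k.\tag{3.2}$$

Since $\mu_k\ge0$ on $F$, $\mu_k(e)\le p_k(0)$ and $e\in\operatorname{ri}F$, the sequence $(\mu_k)$ is bounded. We may assume that $\mu_k\to\mu$, where $\mu\ge0$ on $F$.

(a) By (2.1), the $\mu_k$ have a bounded sequence of extensions in $S^+$. Let $\lambda$ be a cluster point of it. Then (3.2) gives $p\ge\lambda G$ on $Y$, and (3.1) applies.

(b) Let $x\in\operatorname{span}A$. Some polytope contained in $A$ has $x$ in its affine hull. Take a line in that hull through $x$ and a relative interior point of the polytope (if the hull is a point, then $x\in A$). The map $G$ sends an interval of this line into $E$, and hence, by analyticity, the whole line. By continuity, $G(Y)\subset E$.

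It follows that $p_k\ge\mu_kG$ on $Y$, and so $p\ge\mu G$ on $Y$. Since $\mu$ is extendable, (3.1) applies.

(c) The affine functions on $Y$ that are nonnegative on $A$ form a pointed closed cone of finite dimension, which is generated by its extreme rays. By (3.1), we may therefore assume that $p|_Y$ spans an extreme ray. We may also assume that it is not constant, and then extremality forces $\inf_Ap=0$.

The derivatives $G'(x_k)$ are bounded, and $\mu_kG'(x_k)|_Y$ converges to the nonzero linear part of $p|_Y$. Hence $\mu\ne0$, and so $\mu(e)>0$. Let $\lambda\in S^+$ extend $\mu$. Since $G(A)\subset E$, we have $p\ge\lambda G$ on $A$. The sandwich theorem gives $q\in\mathcal K$ with $0\le q\le p$ on $A$ and $q(0)\ge\mu(e)>0$. By extremality, $q|_Y$ is a positive multiple of $p|_Y$, and (3.1) applies. $\square$

Combining case (a) with [6, Theorems 4.1 and 5.1] gives the following statement. It covers, for instance, differentiable convex matrix inequalities.

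**Corollary 3.1** *Suppose that $S$ is amenable and $\sigma$ satisfies (H). Then the following statements are equivalent:*

*(i) For every $f\in X^*$ attaining its infimum on $A$, (D) is solvable and has the same value as (P).*

*(ii) The same holds for every continuous convex $f:X\to\mathbb R$ bounded below on $A$.*

**Example 3.1** Differentiability cannot be omitted, even for $S=\mathbb R_+$. Consider the Lipschitz convex function

$$g(x_1,x_2):=\sup_{t>0}\frac{t\,(2t-x_1-t^2x_2)}{1+t^4}.$$

Together with $0$, the affine functions in the supremum form a compact set, whose convex hull is also compact. Hence $\{g\le0\}$ has the same solution set and the same characteristic cone as the system of [6, Example 3.1]. It is therefore LFM but not FM.

## 4 Characterizing the nice cones

For the next two lemmas, assume that $S$ is facially exposed and not nice. Let $F$ be a face at which niceness fails, and fix $e\in\operatorname{ri}F$. Consider the subspaces $M$, with $e\in M\subset\operatorname{span}F$, that carry a nonextendable functional which is nonnegative on $S_M:=S\cap M$. Fix such an $M$ of least dimension.

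The cone $S_M$ is pointed and has $e$ in its interior relative to $M$. Therefore

$$Q:=\{q\in M^*\mid q\ge0\text{ on }S_M,\ q(e)=1\}$$

is a compact convex base of its dual cone, and $\dim Q=\dim M-1$. The affine functions on $Q$ are the evaluations $q\mapsto q(z)$ with $z\in M$. The nonnegative ones correspond to $z\in S_M$.

Let $Q_S$ be the set of extendable elements of $Q$. It is convex and $\sigma$-compact, and $Q_S\ne Q$. Consequently

$$B:=\operatorname{ext}Q\setminus Q_S\ne\emptyset.$$

For $z\in S_M$ put $Q(z):=\{q\in Q\mid q(z)=0\}$. We call $z\in S_M\setminus\{0\}$ *bad* if $Q(z)\not\subset Q_S$.

**Lemma 4.1** *The following statements hold:*

*(i) Every nonempty $Q(z)$ meets $Q_S$. In particular, the exposed points of $Q$ lie in $Q_S$, and $\dim M\ge3$.*

*(ii) Bad points exist, and they lie on countably many rays.*

*(iii) Suppose that $\sigma$ satisfies (H), that $G(X)\subset M$, and that $G$ takes a value in $\operatorname{ri}S_M$. If no value of $G$ is zero or bad, then $\sigma$ is LFM.*

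**Proof.** (i) If $Q(z)\ne\emptyset$, then $z\notin\operatorname{ri}F$, so the smallest face of $S$ containing $z$ omits $e$. A functional $\lambda\in S^+$ exposing that face satisfies $\lambda(z)=0<\lambda(e)$. Its normalized restriction to $M$ lies in $Q(z)\cap Q_S$. If $Q$ were a point or a segment, this would force $Q=Q_S$.

(ii) A point of $B$ lies on the relative boundary of $Q$. It thus belongs to some $Q(z)$ with $z\ne0$, and this $z$ is bad.

Let $z$ be any bad point and take $\mu\in Q(z)\setminus Q_S$. We claim that $Q(z)$ spans the annihilator of $z$ in $M^*$. Otherwise, some $u\in M\setminus\mathbb Rz$ is annihilated by all of $Q(z)$. Since $\mu(e)=1$, we have $u\notin\operatorname{span}\{z,e\}$. Choose a hyperplane $M'$ of $M$ through the origin that contains $z$ and $e$ but not $u$.

By the minimality of $M$, the functional $\mu|_{M'}$ has an extension $\lambda\in S^+$. Then $\lambda|_M\in Q(z)$, so $\lambda(u)=0=\mu(u)$. Thus $\lambda|_M=\mu$, a contradiction.

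It follows that distinct bad rays determine distinct faces of $Q$ of codimension one. Their relative interiors are disjoint nonempty open subsets of the relative boundary of $Q$, so there are only countably many.

(iii) Let $p\in\mathcal P$ vanish at $x\in A$. Slater's theorem, applied in $M$ with the cone $S_M$, gives $t\ge0$ and $q\in Q$ with $p\ge tqG$. If $t=0$, then $p\in\mathcal K$. If $t>0$, then $q\in Q(G(x))\subset Q_S$, and again $p\in\mathcal K$. $\square$

The next lemma is a form of Hervé's description of extreme points by upper envelopes (see [1]).

**Lemma 4.2** *For each $\mu\in\operatorname{ext}Q$ there are $d_k\in S_M$, $k\ge1$, such that $\mu(d_k)\le2^{-k}$, and $q(d_k)\ge1$ whenever $q\in Q$ and $\|q-\mu\|\ge1/k$.*

**Proof.** Let $Q_k:=\{q\in Q\mid\|q-\mu\|\ge1/k\}$. The set

$$\operatorname{co}\big((Q\times\{0\})\cup(Q_k\times\{1\})\big)-(\{0\}\times\mathbb R_+)$$

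is closed and convex. It contains $(\mu,0)$ and, since $\mu$ is extreme, it does not contain $(\mu,2^{-k})$. A hyperplane strictly separating the set from the latter point cannot be vertical. It is therefore the graph of an affine function with the required properties. $\square$

**Theorem 4.1** *Suppose that $S$ is facially exposed. Then, for systems over $S$ satisfying (H), the following statements are equivalent:*

*(i) $S$ is nice.*

*(ii) Every LFM system with $g$ analytic is FM.*

*(iii) Every LFM system with $\dim X<\infty$ and $g$ Lipschitz is FM.*

*(iv) For every LFM system with $X=\mathbb R^2$ and $g$ both analytic and Lipschitz, and every linear $f$ bounded below on $A$, the value of (D) is greater than $-\infty$.*

**Proof.** By Theorem 3.1, (i) implies (ii) and (iii). Each of these implies (iv).

[(iv) $\Rightarrow$ (i)] Assume that $S$ is not nice, and keep the notation above. We first choose $\mu\in B$. If $\dim M\ge4$, any choice will do.

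If $\dim M=3$, then $Q$ is a planar convex body. The points of $B$ are not exposed, so each is an endpoint of an edge of $Q$. Thus $B$ is countable. It is also a $G_\delta$ set, because $\operatorname{ext}Q$ is a $G_\delta$ set and $Q_S$ is $\sigma$-compact. By Baire's theorem $B$ has an isolated point, and we take it as $\mu$.

Let $d_k$ be given by Lemma 4.2, and put

$$h(\tau):=1+\tau-\sqrt{1+\tau^2},\qquad T_k:=2^k(1+\|d_k\|),\qquad\Gamma(\tau):=\sum_{k\ge1}h(\tau/T_k)\,d_k.$$

The function $h$ is concave, with $h(0)=0$, $0<h'<2$ and $h(\tau)\uparrow1$ as $\tau\to+\infty$. It is holomorphic in the strip $|\operatorname{Im}\tau|<1$, where the series converges locally uniformly. Hence $\Gamma$ is analytic, Lipschitz and $S_M$-concave. By Lemma 4.2 and monotone convergence,

$$\mu\Gamma\le1\ \text{ on }\mathbb R,\qquad\lim_{\tau\to+\infty}q\Gamma(\tau)=+\infty\quad\text{for all }q\in Q\setminus\{\mu\}.\tag{4.1}$$

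For $b\in S_M$ define

$$G(\tau,y):=\Gamma(\tau)-(1-h(\tau))\,b+ye.$$

This map is analytic, Lipschitz and $S$-concave, and $G(0,y)\in\operatorname{ri}S_M$ for large $y$. We now choose $b$ so that no value of $G$ is zero or bad.

*Case $\dim M\ge4$.* Let $z$ be bad. If $G$ takes a value in $\mathbb Rz$, then $b$ lies in the image of the smooth map

$$\mathbb R^3\ni(\tau,y,t)\mapsto\frac{\Gamma(\tau)+ye-tz}{1-h(\tau)}.$$

This image is a null subset of $M$. By Lemma 4.1(ii), almost every $b\in S_M$ is suitable.

*Case $\dim M=3$.* Let $[\mu,\mu']=Q(z)$ be an edge ending at $\mu$. Choose a boundary point $\nu\notin[\mu,\mu']$ so close to $\mu$ that the open boundary arc $J$ from $\mu$ to $\nu$ not containing $\mu'$ misses $B$. Consider the open convex cone

$$U:=\{a\in M\mid\mu'(a)>\mu(a),\ \nu(a)>\mu(a)\}.$$

It satisfies $U+\mathbb Re=U$ and $0\notin U$.

Let $a\in U$. We claim that all minimizers of $q\mapsto q(a)$ on $Q$ lie in $J$. The boundary points $q$ with $q(a)\le\mu(a)$ form a connected set. It contains $\mu$ and omits both $\nu$ and $(\mu,\mu']$, so it lies in $J\cup\{\mu\}$. Moreover, $\mu$ is not a minimizer, since otherwise $a-\mu(a)e+z$ would expose $\mu$. This proves the claim.

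The minimizers form a face of $Q$ whose extreme points lie in $J$, hence in $Q_S$. That face is therefore contained in $Q_S$. In particular, no point of $U$ is bad.

By (4.1), there is $\tau_0$ with $\Gamma(\tau)\in U$ for $\tau\ge\tau_0$. On $(-\infty,\tau_0]$ the quotient $\Gamma/(1-h)$ is bounded. Fix $u\in U$. For $t$ large enough, these two facts give

$$\Gamma(\tau)+t(1-h(\tau))u\in U\quad\text{for all }\tau\in\mathbb R.$$

Take $b:=ce-tu$, with $c$ so large that $b\in S_M$. Then all values of $G$ lie in $U$.

In both cases $\sigma$ is LFM, by Lemma 4.1(iii). Let $f(\tau,y):=y$. On $A$ we have $0\le\mu G\le1+y$, so $f$ is bounded below. Now let $\lambda\in S^+$. If $\lambda(e)\ne1$, then $y-\lambda G(\tau,y)$ is unbounded below in $y$. If $\lambda(e)=1$, then $\lambda|_M\in Q_S\subset Q\setminus\{\mu\}$, and by (4.1) the same expression is unbounded below in $\tau$. Hence (D) has value $-\infty$, and (iv) fails. $\square$

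We turn to linear systems, that is, to affine maps $g$.

**Theorem 4.2** *Suppose that $S$ is facially exposed and semialgebraic. Then the following statements are equivalent:*

*(i) $S$ is nice.*

*(ii) Every consistent LFM system over $S$ with $\dim X<\infty$ and $g$ affine is FM.*

**Proof.** [(i) $\Rightarrow$ (ii)] This is contained in Theorem 3.1(b).

[(ii) $\Rightarrow$ (i)] Assume that $S$ is not nice. The bad unit vectors form a countable semialgebraic set, so there are finitely many of them, say $z_1,\dots,z_r$. Fix $\mu\in B$ and take $d_k$ from Lemma 4.2.

Apply Lemma 4.1(i) to the sum of those $z_i$ for which $\mu(z_i)=0$. This gives $\nu\in Q_S$ vanishing at each of them. For large $c$, the functional $\ell:=\nu-c\mu$ is then nonpositive at every bad point. Since $\nu\ne\mu$, we have $\ell(d_k)>0$ for large $k$. In particular, there is $z_0\in\operatorname{ri}S_M$ with $\ell(z_0)=1$.

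Put $X:=\ker\ell\subset M$ and $G(x):=z_0+x$. This system is LFM by Lemma 4.1(iii), and $\mu G\in\mathcal P$. Suppose that $\mu G\ge\lambda G$ on $X$ for some $\lambda\in S^+$. The difference is then a constant $t\ge0$, so

$$\mu=\lambda|_M+t\ell.$$

Hence $0\le\lambda(d_k)\le\mu(d_k)$ for large $k$, and $\lambda(d_k)\to0$. By Lemma 4.2, $\lambda|_M$ cannot be a positive multiple of an element of $Q_S$. Thus $\lambda|_M=0$ and $\mu=t(\nu-c\mu)$. This is impossible because $\mu$ and $\nu$ are linearly independent. So the system is not FM. $\square$

## 5 A smooth system over a nice cone

We now show that the additional hypotheses on $g$ in Theorem 3.1(b) and (c) cannot be dropped. We construct the map first and then fit a cone to it.

Let $\mathbb S^2$ be the space of symmetric $2\times2$ matrices, and let $\mathbb S^2_+$ be its self-dual cone of positive semidefinite matrices. Put

$$\Xi:=\{(0,1)\}\cup\{(1,c)\mid c\in\mathbb R\}\subset\mathbb R^2.$$

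**Lemma 5.1** *For every function $N:\Xi\to\mathbb R_+$ there is a nice pointed closed convex cone $S\subset\mathbb S^2\times\mathbb R_+$ such that:*

*(i) $S\cap(\mathbb S^2\times\{0\})=\mathbb S^2_+\times\{0\}$;*

*(ii) $(W,r)\in S$ whenever $r\ge0$ and $\xi^\top W\xi+rN(\xi)\ge0$ for all $\xi\in\Xi$.*

**Proof.** The closed convex set

$$\Sigma:=\{W\mid\xi^\top W\xi\ge-N(\xi)\text{ for all }\xi\in\Xi\}$$

contains $\mathbb S^2_+$. Each $\mu\in\mathbb S^2_+$ is a nonnegative combination of two matrices $\xi\xi^\top$, so as a functional it is bounded below on $\Sigma$. Take a basis $\mu_1,\mu_2,\mu_3$ of $\mathbb S^2$ contained in $\mathbb S^2_+$. The function

$$\Phi(W):=\operatorname{dist}(W,\Sigma)+\sum_{i=1}^3\exp(-\mu_i(W))$$

is continuous and strictly convex, and it is bounded on $\Sigma$ by some constant $c$.

The set $\Sigma':=\{\Phi\le c\}$ contains $\Sigma$, lies within distance $c$ of $\Sigma$, and has no segment in its boundary. Every $\mu\in\mathbb S^2_+$ is bounded below on $\Sigma'$, so the recession cone of $\Sigma'$ is $\mathbb S^2_+$. Let $S$ be the closed cone generated by $\Sigma'\times\{1\}$. It is pointed and satisfies (i) and (ii).

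Apart from $\mathbb S^2_+\times\{0\}$, each face of $S$ is $\{0\}$, a ray, or $S$ itself. For these three kinds the extension property holds in any pointed closed convex cone. On the remaining face, $\mu\in\mathbb S^2_+$ has the extension $(W,r)\mapsto\mu(W)-r\inf_{\Sigma'}\mu$, which lies in $S^+$. Thus $S$ is nice. $\square$

For $y>0$ let $R(y):=11\exp(y^{-3})$, a decreasing convex function. Define

$$\Omega_j:=\{(\tau,y)\mid\tau>0,\ y>0,\ R(y)\le j\sqrt\tau\},\qquad j=8,9,10,11.$$

These sets are closed, convex and contained in $\{\tau>1\}$. Each satisfies $\Omega_j+\mathbb R^2_+=\Omega_j$, and $\Omega_j\subset\operatorname{int}\Omega_{j+1}$ for $j\le10$.

Fix a nondecreasing concave $C^\infty$ function $\beta$ on $\mathbb R$ that is affine on $(-\infty,2]$ and equals $\sqrt\tau(\log\tau)^{3/2}$ for large $\tau$. It is obtained by multiplying the second derivative of the latter function by a cutoff and integrating twice.

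**Lemma 5.2** *The following statements hold:*

*(i) For $j=9,10$ there is a convex $C^\infty$ function $\psi_j:\mathbb R^2\to\mathbb R_+$ with zero set $\Omega_j$. Its Hessian is positive definite outside $\Omega_j$ and nonincreasing in $y$, and $\psi_j(\tau,y)\to0$ as $\tau\to+\infty$ for each $y$.*

*(ii) There is a convex $C^\infty$ function $\Psi$ on $\mathbb R^2$ that equals $R(y)-\beta(\tau)$ on $\Omega_{10}$.*

**Proof.** (i) Let $\theta$ be the $C^\infty$ function that vanishes on $(-\infty,0]$ and satisfies $\theta''(t)=e^{-1/t}$ for $t>0$. Enumerate as $(a_k)$ the affine functions with rational coefficients that are nonpositive on $\Omega_j$ and strictly decreasing in both variables.

At each point outside $\Omega_j$, two of the $a_k$ with independent gradients are positive. To see this, strictly separate the point from $\Omega_j$ by an affine function. Its slopes are nonpositive and, since $\Omega_j\subset\mathbb R^2_+$, all its coefficients may be decreased slightly.

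Put $\psi_j:=\sum_kc_k\,\theta\circ a_k$, with $c_k>0$ so small that the series converges locally uniformly with all its derivatives. Its Hessian is $\sum_kc_k\theta''(a_k)\nabla a_k\nabla a_k^\top$, and $\theta''$ is nondecreasing. This gives the assertions on the zero set and the Hessian. The limit follows by dominated convergence.

(ii) The tangent plane to the convex function $R(y)-\beta(\tau)$ at $(s,t)\in\Omega_{11}$ takes at $(\tau,y)$ the value

$$R(t)+R'(t)(y-t)-\beta'(s)\tau-\big(\beta(s)-s\beta'(s)\big).\tag{5.1}$$

On $\Omega_{11}$ we have $s>1$ and $t^{-3}\le\log s$. Hence

$$R(t)\le11\sqrt s,\qquad t|R'(t)|\le33\sqrt s\log s,\qquad|R'(t)|\le33\sqrt s(\log s)^{4/3}.$$

Also, $\beta'$ is bounded and $\beta(s)-s\beta'(s)\sim\frac12\sqrt s(\log s)^{3/2}$ as $s\to\infty$. Since $3/2>4/3$, the supremum $\Psi_1(\tau,y)$ of (5.1) over $(s,t)\in\Omega_{11}$ is finite everywhere. The function $\Psi_1$ is convex, nonincreasing in both variables, and equal to $R(y)-\beta(\tau)$ on $\Omega_{11}$.

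Let $\rho$ be a $C^\infty$ probability density with compact support in $(0,1)^2$, and set

$$\Psi(x):=\int\Psi_1\big(x-\psi_{10}(x)u\big)\rho(u)\,du.$$

For each $u\in(0,1)^2$, we are composing a nonincreasing convex function with a map whose coordinates are concave. So $\Psi$ is convex, and it equals $\Psi_1$ on $\Omega_{10}$.

Where $\psi_{10}>0$, the substitution $x'=x-\psi_{10}(x)u$ shows that $\Psi$ is $C^\infty$. For $x$ near a point of $\Omega_{10}$, the arguments of $\Psi_1$ stay in $\operatorname{int}\Omega_{11}$, where $\Psi_1$ is $C^\infty$. Hence $\Psi$ is $C^\infty$ everywhere. $\square$

**Theorem 5.1** *There are a nice pointed closed convex cone $S\subset\mathbb R^4$ and an $S$-convex $C^\infty$ map $g:\mathbb R^2\to\mathbb R^4$ such that $\sigma$ is LFM, while for some linear objective (P) has value $0$ and (D) has value $-\infty$.*

**Proof.** For $\tau>0$ let

$$\Gamma_0(\tau):=\sqrt\tau\begin{pmatrix}(\log\tau)^2+8&-\log\tau\\-\log\tau&1\end{pmatrix}.$$

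The second derivative of $\sqrt\tau\,\phi(\log\tau)$ is $\tau^{-3/2}(\phi''-\phi/4)(\log\tau)$. Therefore

$$\begin{aligned}\xi^\top\Gamma_0(\tau)\xi&=\sqrt\tau\big[(\xi_1\log\tau-\xi_2)^2+8\xi_1^2\big],\\ \xi^\top\Gamma_0''(\tau)\xi&=-\tfrac14\tau^{-3/2}(\xi_1\log\tau-\xi_2)^2.\end{aligned}\tag{5.2}$$

Cutting off the second derivative, we obtain an $\mathbb S^2_+$-concave $C^\infty$ map $\Gamma$ on $\mathbb R$ that agrees with $\Gamma_0$ for $\tau\ge1$. With $E_{11}:=\operatorname{diag}(1,0)$, define

$$H(\tau,y):=\Gamma(\tau)-\big(\beta(\tau)+\Psi(\tau,y)\big)E_{11},\qquad G:=(H,-\psi_9).$$

On $\Omega_{10}$ we have $H=\Gamma_0(\tau)-R(y)E_{11}$.

*The cone.* We claim that for each $\xi\in\Xi$ there is $N(\xi)\ge0$ such that $\xi^\top H\xi-N(\xi)\psi_9$ is concave. For $\xi=(0,1)$ we may take $N(\xi)=0$.

Let $\xi=(1,c)$. The Hessian of $\xi^\top H\xi$ is negative semidefinite on $\Omega_{10}$. Since $\Psi$ is convex, this Hessian is everywhere at most $\omega(\tau)E_{11}$, where $\omega:=\xi^\top\Gamma''\xi-\beta''$. We have $\omega\le0$ on $(-\infty,2]$, where $\beta$ is affine. We also have $\omega\le0$ beyond some $\tau_c>2$, by (5.2) and the estimate $\beta''(\tau)\sim-\frac14\tau^{-3/2}(\log\tau)^{3/2}$.

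It remains to consider points outside $\Omega_{10}$ with $2\le\tau\le\tau_c$. These lie vertically below the compact arc

$$\{(\tau,y)\mid2\le\tau\le\tau_c,\ R(y)=10\sqrt\tau\},$$

which misses $\Omega_9$. By Lemma 5.2(i), the Hessian of $\psi_9$ is uniformly positive definite on and below this arc. Since $\omega$ is bounded on $[2,\tau_c]$, the claim follows.

Let $S$ be the cone that Lemma 5.1 associates with $N$. For $x,x'\in\mathbb R^2$ and $t\in[0,1]$, write

$$(W,r):=G(tx+(1-t)x')-tG(x)-(1-t)G(x').$$

Convexity of $\psi_9$ gives $r\ge0$, and the claim gives $\xi^\top W\xi+rN(\xi)\ge0$ for all $\xi\in\Xi$. Thus $(W,r)\in S$, so $g:=-G$ is $S$-convex.

*The LFM property.* By Lemma 5.1, $G(x)\in S$ exactly when $\psi_9(x)=0$ and $H(x)\in\mathbb S^2_+$. On $\Omega_9$, the Schur complement of the lower diagonal entry of $H$ is $8\sqrt\tau-R(y)$. Hence $A=\Omega_8$.

Let $p\in\mathcal P\setminus\{0\}$ vanish at $\bar x=(\bar\tau,\bar y)\in A$. Then $\bar x$ is a boundary point of $A$. Put $\xi:=(1,\log\bar\tau)$. Since $S$ is nice, the functional $(W,0)\mapsto\xi^\top W\xi$ has an extension $\lambda\in S^+$. As $\psi_9$ vanishes near $\bar x$, (5.2) gives

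$$\lambda G(\bar x)=0,\qquad\partial_y(\lambda G)(\bar x)=-R'(\bar y)>0.$$

The affine function tangent to $\lambda G$ at $\bar x$ is thus a nonzero element of $\mathcal K$ vanishing at $\bar x$. The boundary of $A$ is smooth, so $p$ is a positive multiple of this function. Hence $\sigma$ is LFM.

*The gap.* Let $f(\tau,y):=y$, so that $\inf_Af=0$. Every $\lambda\in S^+$ has the form $(W,r)\mapsto\mu(W)+nr$ with $\mu\in\mathbb S^2_+$ and $n\in\mathbb R$. The corresponding Lagrangian is

$$y-\mu(H(\tau,y))+n\psi_9(\tau,y).$$

If $\mu\ne0$, fix $y=1$ and let $\tau\to+\infty$. Eventually $(\tau,1)\in\Omega_9$, and by (5.2) the Lagrangian tends to $-\infty$. If $\mu=0$, the Lagrangian tends to $y$ as $\tau\to+\infty$, and $y$ is arbitrary. In both cases its infimum is $-\infty$. $\square$

The cone in Theorem 5.1 is not amenable, by Theorem 3.1(a). The existence of nice cones that are not amenable was first shown in [9].

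Among facially exposed cones, both dimensions in Theorem 5.1 are the smallest possible. If $X=\mathbb R$, every linear function bounded below on $A$ attains its infimum, so LFM and FM coincide. If $\dim Z\le3$, each proper face $F$ has dimension at most two. Facial exposedness then shows that $F$ is cut out of its span by at most two elements of $S^+$. Hence $S$ is amenable, and Theorem 3.1(a) applies.

We have not determined the exact class of cones for which LFM implies FM under (H) alone. Within the facially exposed cones, it contains the amenable ones and is strictly smaller than the class of nice ones. We also do not know whether semialgebraicity can be removed from Theorem 4.2.

## References

[1] E.M. Alfsen, *Compact Convex Sets and Boundary Integrals*, Springer, Berlin, 1971.

[2] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *Journal of Mathematical Analysis and Applications* 83 (1981) 495-530.

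[3] R.I. Boţ, S.-M. Grad and G. Wanka, On strong and total Lagrange duality for convex optimization problems, *Journal of Mathematical Analysis and Applications* 337 (2008) 1315-1325.

[4] E. Ernst and M. Théra, Boundary half-strips and the strong CHIP, *SIAM Journal on Optimization* 18 (2007) 834-852.

[5] D.H. Fang, C. Li and K.F. Ng, Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming, *SIAM Journal on Optimization* 20 (2009) 1311-1332.

[6] M.A. Goberna, V. Jeyakumar and M.A. López, Necessary and sufficient constraint qualifications for solvability of systems of infinite convex inequalities, *Nonlinear Analysis* 68 (2008) 1184-1194.

[7] W. Li, Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities, *SIAM Journal on Optimization* 7 (1997) 966-978.

[8] B.F. Lourenço, Amenable cones: error bounds without constraint qualifications, *Mathematical Programming* 186 (2021) 1-48.

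[9] B.F. Lourenço, V. Roshchina and J. Saunderson, Amenable cones are particularly nice, *SIAM Journal on Optimization* 32 (2022) 2347-2375.

[10] B.F. Lourenço, V. Roshchina and J. Saunderson, Hyperbolicity cones are amenable, *Mathematical Programming* 204 (2024) 753-764.

[11] G. Pataki, On the closedness of the linear image of a closed convex cone, *Mathematics of Operations Research* 32 (2007) 395-412.

[12] G. Pataki, On the connection of facially exposed and nice cones, *Journal of Mathematical Analysis and Applications* 400 (2013) 211-221.

[13] G. Pataki, Bad semidefinite programs: they all look the same, *SIAM Journal on Optimization* 27 (2017) 146-172.

[14] V. Roshchina, Facially exposed cones are not always nice, *SIAM Journal on Optimization* 24 (2014) 257-268.

[15] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
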